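# A Direct Sum Theorem for Graph Cuts of Robust Higher Order Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Kohli, Ladický and Torr represent a two-label Robust $P^n$ potential on a clique $c$ by a graph with two auxiliary nodes and $2|c|$ edges. We ask whether overlapping cliques can share these nodes and edges, as they can in the $P^n$ Potts model. Consider an energy made of unary terms and Robust $P^n$ potentials on $m$ distinct cliques, with positive slopes and a common integer truncation $Q\ge2$. Suppose the cliques are unions of disjoint cells, each of at least $2Q+2$ variables. We prove that every graph representing this energy exactly has at least $2m$ auxiliary nodes and $2\sum_c|c|$ edges. The original construction is thus exactly optimal for every such family of cliques. We prove the same for any fixed family at sufficiently high resolution, when truncation is proportional to clique size. In one explicit example, raising $Q$ from 1 to 2 raises the smallest graph from quadratic to exponential size. In contrast, for every real $1\le Q<2$, nested cliques and sliding windows have exact graphs of near-linear size.

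## 1. Introduction

Higher order energies in computer vision are often defined on heavily overlapping cliques, such as sliding windows or regions from several segmentations. To minimize such an energy by graph cuts, one usually builds a graph for each potential and adds these graphs together. The result grows with the total size of the cliques, which can far exceed the number of pixels.

For the $P^n$ Potts model [10], much of this cost is avoidable. That potential only asks whether some variable disagrees, so a region common to many cliques can be examined once. The Robust $P^n$ model of Kohli, Ladický and Torr [11] counts disagreeing variables up to a truncation $Q$. One might expect a similar saving, since a count truncated at $Q$ can be passed on in a few bits.

In this paper we show that, under either of two conditions, no saving at all is possible.

1. The cliques are arbitrary distinct unions of cells (superpixels, for instance) of size at least $2Q+2$, and $Q\ge2$ is a common integer.
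2. The truncations may depend on the clique, but the breakpoints of the potentials can be crossed one at a time. This holds for any fixed family at sufficiently high resolution with proportional truncation.

In both cases the construction of [11] has the least possible number of auxiliary nodes and the least possible number of edges. The competing graph may have any structure and any real weights. The results concern exact representation of energies consisting of unary terms and Robust $P^n$ potentials with positive slopes. We also give a construction which shows that the condition $Q\ge2$ cannot be relaxed.

**Outline of the Paper** Section 2 defines graph representations and discusses earlier work. Section 3 describes the energies we study. Section 4 states the lower bounds, and section 5 gives the construction for $Q<2$. Section 6 lists open questions. The proofs of the theorems are in the appendix.

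## 2. Graph Representations

We identify a binary labelling of a set $V$ of $n$ variables with the set $S\subseteq V$ of variables labelled 1. We write $S+h$ for $S\cup\{h\}$ and $S-h$ for $S\setminus\{h\}$.

### 2.1. Networks

A *network* is an undirected graph on a node set $N\supseteq V$, with positive edge weights $w_{uv}$ and real coefficients $\beta_0,\beta_v$. Nodes outside $V$ are *auxiliary*. The cost of a cut $X\subseteq N$ is

$$F(X)=\beta_0+\sum_{v\in X}\beta_v+\sum_{u\in X,\ v\notin X}w_{uv}. \tag{1}$$

The network *represents* $f$ if $f(S)=\min\{F(X):X\cap V=S\}$ for all $S\subseteq V$.

This covers all st-mincut constructions in the sense of [12], because a directed arc contributes

$$x_u(1-x_v)=\tfrac12|x_u-x_v|+\tfrac12(x_u-x_v).$$

Arcs at the source and sink are absorbed in the $\beta_v$ and are not counted. Opposite arcs count as one edge, and infinite capacities can be replaced by large finite ones.

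### 2.2. Related Work

Fix *et al.* [6] share auxiliary variables among higher order terms, but their quadratic functions need not be submodular. For such general quadratizations, Anthony *et al.* [1] give tight worst-case bounds on the number of auxiliary variables, and Boros *et al.* [3] give bounds for particular functions. In the submodular setting, Ramalingam *et al.* [14] treat auxiliary variables as monotone Boolean functions and merge those that coincide. We use the same monotonicity, which goes back to Topkis [15].

Benson, Kleinberg and Veldt [2, 17] find the smallest representation of a concave potential on a single clique. Their optimality is among sums of gadgets of a prescribed form.

Lower bounds against arbitrary graphs are known for mimicking networks. Krauthgamer and Rika [13] and Karpov *et al.* [9] obtain exponential bounds by a rank argument with perturbed weights. Such arguments count free parameters. Our energies have only $2m$ parameters besides the unary terms once the cliques and truncations are fixed, so this count does not see the clique sizes. Our bounds hold for every choice of positive slopes and are attained exactly. To our knowledge, no earlier result shows that overlapping robust potentials need separate gadgets.

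## 3. Robust Higher Order Energies

The Robust $P^n$ potential [11] is

$$\psi_c(\mathbf x_c)=\min\Big\{\gamma_{\max},\ \min_k\big(\gamma_k+\theta_k(|c|-n_k(\mathbf x_c))\big)\Big\}.$$

Here $n_k$ counts the variables with label $k$, the slopes are $\theta_k=(\gamma_{\max}-\gamma_k)/Q$, and $2Q<|c|$. The case $Q=1$ is the $P^n$ Potts model.

With two labels, $\psi_c$ equals $\theta_0\min(|S\cap c|,Q)+\theta_1\min(|c\setminus S|,Q)$ up to a constant. We therefore define a *robust energy* to be a function

$$f(S)=\alpha_0+\sum_{i\in S}\alpha_i+\sum_{c\in\mathcal C}\Big(\lambda_c\min(|S\cap c|,Q_c)+\lambda'_c\min(|c\setminus S|,Q_c)\Big), \tag{2}$$

where $\mathcal C$ consists of $m$ distinct cliques, $\lambda_c,\lambda'_c>0$, and $1\le Q_c<|c|/2$.

With more labels, (2) is the energy of an expansion or swap move from a constant labelling, provided both labels involved have positive slopes. Our lower bounds apply to those moves as well.

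Since $\min(s,Q)=\min_{y\in\{0,1\}}(Qy+(1-y)s)$, each truncated term can be represented with one auxiliary node and $|c|$ edges. This is the construction of [11], which we call the *standard network*. We say that it is *optimal* for $f$ if every network representing $f$ has

$$\text{at least }2m\text{ auxiliary nodes}\qquad\text{and}\qquad\text{at least }2\sum_{c\in\mathcal C}|c|\text{ edges}.$$

**Example 1.** *Let $c_1\subset\dots\subset c_m$ and $Q=1$. Introduce variables $y_j$ with cost $\lambda_{c_j}y_j$. Use large weights to enforce $y_j\ge y_{j-1}$, and $y_j\ge x_i$ for $i\in c_j\setminus c_{j-1}$. At the minimum, $y_j=\min(|S\cap c_j|,1)$. Repeating this for the other label gives $O(n)$ edges, whereas the standard network can have $\Theta(n^2)$.*

## 4. Lower Bounds for Overlapping Cliques

Some condition on the cliques is necessary. If all $k$-subsets of $V$ carry the same potential, their sum is a concave function of $|S|$, and $O(n)$ auxiliary nodes suffice.

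### 4.1. Cliques Made of Cells

**Theorem 1.** *Let $f$ be a robust energy in which every truncation equals the same integer $Q\ge2$. Suppose that $V$ is partitioned into cells of at least $2Q+2$ variables each, and that every clique is a union of cells. Then the standard network is optimal for $f$.*

*Proof.* See appendix B. □

The number of cliques and their pattern of overlaps are unrestricted. The cell size cannot be lowered. If $|c|=2Q+1$ and $\lambda_c=\lambda'_c$, the potential is $\lambda_c\min(|S\cap c|,|c\setminus S|)$ up to a constant, and a single star represents it.

The proof studies the nodes that are forced to label 1 by saturating some cells and switching on one further variable. For $Q\ge2$, any node forced in this way by several cells is already forced by one of them. This gives each node a *type*, which is a set of cells. A flow argument then finds, for each clique, nodes and edges whose type is exactly that clique.

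**Corollary 1.** *Take $2k$ cells of six variables, so that $n=12k$, and put the same potential on every union of $k$ cells. For $Q=1$ this energy has a network with $O(n)$ auxiliary nodes and $O(n^2)$ edges. For $Q=2$ every network for it has at least $2\binom{2k}{k}$ auxiliary nodes.*

*Proof.* The second claim follows from Theorem 1. For the first, let $r$ be the number of cells meeting $S$. The number of cliques meeting $S$ is $\binom{2k}{k}-\binom{2k-r}{k}$. This is concave and non-decreasing in $r$, so it is a non-negative combination of the functions $\min(r,j)$, $1\le j\le2k$. Compute the OR of each cell with one node, as in Example 1, and represent these functions on the new nodes. The other label is symmetric. □

### 4.2. Clique-Dependent Truncation

The experiments in [11] take $Q_c$ to be a fixed fraction of $|c|$. Our second theorem covers this choice at high resolution.

A *breakpoint* is a pair $(c,q)$ with $q\in\{Q_c,\,|c|-Q_c\}$. A set $S$ is *quiet* if $\big||S\cap c|-q\big|\ge2$ for every breakpoint. The energy is *staggered* if there are quiet sets

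$$\emptyset=S_0\subset S_1\subset\dots\subset S_{2m}=V$$

such that, for each $r$, exactly one breakpoint satisfies $|S_{r-1}\cap c|<q<|S_r\cap c|$.

**Theorem 2.** *The standard network is optimal for every staggered robust energy.*

*Proof.* See appendix C. □

**Corollary 2.** *Fix a family of distinct non-empty cliques and fractions $\kappa_c\in(0,\frac12)$. Replace each variable by $b$ copies, and let each enlarged clique have truncation $\kappa_c$ times its size. For all sufficiently large $b$, and all positive slopes, the standard network is optimal.*

*Proof.* Work with the original variables. In $[0,1]^V$, consider the $2m$ distinct hyperplanes $\sum_{i\in c}z_i=\kappa_c|c|$ and $\sum_{i\in c}z_i=(1-\kappa_c)|c|$. Each separates $\mathbf 0$ from $\mathbf 1$.

For a generic interior point $z$, the increasing polygonal path $\mathbf 0\to z\to\mathbf 1$ crosses them one at a time. Choose a point $p$ between each two consecutive crossings, and take the first $\lfloor bp_i\rfloor$ copies of each variable $i$. For large $b$, these sets together with the empty and full sets show that the energy is staggered. □

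## 5. Sharing Below Truncation Two

A *union circuit* for $\mathcal C$, also called an OR-circuit [8], is a directed acyclic graph with sources $V$. Each clique has an output node that is reachable from exactly its own variables.

**Theorem 3.** *Let $f$ be a robust energy with a common real truncation $Q\ge1$, whose cliques have a union circuit with $\sigma$ arcs.*

*(a) If $Q<2$, then $f$ has a network with $O\big((2-Q)^{-2}(\sigma+m)\log n\big)$ edges. If $Q=1$, then $O(\sigma+m)$ edges suffice.*

*(b) For every $Q$ and $0<\varepsilon<1$, there is a network with $O\big(Q\varepsilon^{-2}(\sigma+m)\log n\big)$ edges that represents (2) with each truncated term replaced by a value between $1-\varepsilon$ and $1$ times that term.*

*Proof.* See appendix D. □

Consider the nested cliques $c_j=\{1,\dots,jb\}$, where $b=2\lceil Q\rceil+4$. They have a union circuit with $O(n)$ arcs. For every real $Q\ge2$ their energy is staggered. To see this, first add $\lceil Q\rceil+2$ variables from each block of length $b$, going from the last block to the first. Then fill the blocks from first to last. Hence, for fixed $Q$, the smallest network has $O(n\log n)$ edges if $Q<2$ and $\Theta(n^2)$ edges if $Q\ge2$.

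Sliding windows also have union circuits with $O(n)$ arcs, formed from prefixes and suffixes of blocks along rows and then columns [16]. Take a square image tiled by $3\times3$ cells, and all $w\times w$ windows aligned with the tiling, with $w$ at most half the side. Theorem 1 applies to them when $Q=2$. The table gives the resulting numbers of edges.

| Cliques | $Q=1$ | fixed $1<Q<2$ | $Q=2$ |
|---|---|---|---|
| Nested | $O(n)$ | $O(n\log n)$ | $\Theta(n^2)$ |
| Windows at stride 3 | $O(n)$ | $O(n\log n)$ | $\Theta(nw^2)$ |
| Corollary 1 | $O(n^2)$ | not determined | $n\binom{n/6}{n/12}$ |

## 6. Discussion and Conclusion

We have shown that, under the conditions of Theorem 1 or 2, the graph of Kohli, Ladický and Torr cannot be improved by a single node or edge. For these energies, a smaller graph must give up exact representation. Theorem 3(b) shows that approximation can give large savings.

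Three questions remain. We do not know whether Theorem 1 extends to unequal or non-integer truncations. Our bounds do not cover energies with additional pairwise terms, which might themselves enable sharing. Finally, we bound the size of graph representations and not the running time of other minimization algorithms.

## Appendix

### A. Optimal Cuts and Flows

Fix a network representing $f$. A cut $X$ is *optimal for $S$* if $X\cap V=S$ and $F(X)=f(S)$. A pair $(S,T)$ is *modular* if

$$f(S)+f(T)=f(S\cap T)+f(S\cup T).$$

Nested pairs are always modular. Two node sets are *separated* if they are disjoint and no edge joins them. An edge is *inside* a set if both its ends belong to the set.

**Lemma 1.** *Each $S$ has a least optimal cut $L(S)$ and a greatest optimal cut $M(S)$, and both are monotone in $S$. Write $K(S,T)=L(T)\setminus M(S)$. For a modular pair $(S,T)$:*

*(a) If $X$ and $Y$ are optimal for $S$ and $T$, then $X\cap Y$ and $X\cup Y$ are optimal for $S\cap T$ and $S\cup T$, and no edge joins $X\setminus Y$ to $Y\setminus X$.*

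*(b) $L(S\cup T)=L(S)\cup L(T)$ and $M(S\cap T)=M(S)\cap M(T)$.*

*(c) $K(S\cap T,S)=K(T,S\cup T)$.*

*(d) $K(S\cap T,S)$ and $K(S\cap T,T)$ are separated, and their union is $K(S\cap T,S\cup T)$.*

*Proof.* By (1), $F(X)+F(Y)-F(X\cap Y)-F(X\cup Y)$ is twice the weight between $X\setminus Y$ and $Y\setminus X$. This gives (a). Applying (a) to equal and to nested sets gives the existence and monotonicity of $L$ and $M$. Part (b) follows from (a) and monotonicity.

By (b), both sides of (c) equal $L(S)\setminus M(T)$. For (d), part (a) gives $L(S)\cap L(T)\subseteq M(S\cap T)$. The two sets therefore lie in $L(S)\setminus L(T)$ and $L(T)\setminus L(S)$, and (a) and (b) finish the proof. □

By Lemma 1(a), we may fix the nodes of $L(\emptyset)$ to 1 and the nodes outside $M(V)$ to 0 without changing $f$. This only removes auxiliary nodes and edges. We therefore assume that $\emptyset$ and $N$ are optimal cuts.

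A *flow* is an antisymmetric function on the edges. For an ordering $\pi$ of $V$, let $b^\pi_i=f(S+i)-f(S)$, where $S$ is the set of predecessors of $i$. Put $b^\pi_v=0$ at auxiliary nodes. Since $f$ is submodular, Edmonds' greedy inequality [5] gives $\sum_{i\in T}b^\pi_i\le f(T)-f(\emptyset)$ for all $T\subseteq V$. Hence

$$\sum_{v\in X}(b^\pi_v-\beta_v)\le\sum_{u\in X,\,v\notin X}w_{uv}\qquad\text{for all }X\subseteq N. \tag{3}$$

Equality holds when $X$ is optimal for a prefix of $\pi$, and in particular for $X=N$. By Gale's theorem [7], these conditions guarantee a flow $\phi$ with $|\phi(u,v)|\le w_{uv}$ and net outflow $b^\pi_v-\beta_v$ at every node $v$. Let $\phi^\pi$ be the unique such flow of least Euclidean norm. It depends only on $b^\pi$.

**Lemma 2.** *Let $S$ be a prefix of $\pi$, and let $X$ be optimal for $S$.*

*(a) $\phi^\pi(u,v)=w_{uv}$ for every edge with $u\in X$ and $v\notin X$.*

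*(b) Reordering $S$ changes $\phi^\pi$ only on edges inside $X$. Reordering $V\setminus S$ changes it only on edges inside $N\setminus X$.*

*(c) For distinct $i,j\notin S$, the exchange flow $\phi^{(S,i,j,\rho)}-\phi^{(S,j,i,\rho)}$ depends neither on the order of $S$ nor on the order $\rho$ of the remaining variables. It is supported inside $K(S,S+i+j)$, and it is a flow from $i$ to $j$ of value $f(S+i)+f(S+j)-f(S)-f(S+i+j)$.*

*Proof.* Equality in (3) gives (a). With these edges fixed, the least-norm problem splits into two independent problems. The one inside $X$ depends only on the values of $b^\pi$ on $S$, and the other only on its values on $V\setminus S$. This gives (b). For (c), apply (b) to $M(S)$ and to $L(S+i+j)$, and subtract the net outflows. □

### B. Proof of Theorem 1

We regard a clique as a set of cells when convenient. Call $S\subseteq V$ *sparse* if it has at most $Q+2$ variables in each cell. Then $|c\setminus S|\ge Q$ for every clique, so the terms with $\lambda'_c$ are constant on sparse sets. All claims of modularity below follow from this rule:

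> If $S\cup T$ is sparse, and every clique meeting both $S\setminus T$ and $T\setminus S$ has $|c\cap S\cap T|\ge Q$ or $|c\cap(S\cup T)|\le Q$, then $(S,T)$ is modular.

#### B.1. Types and private regions

Choose a set $\hat d$ of $Q$ variables in each cell $d$. For a set $Z$ of cells, define

$$\hat Z=\bigcup_{d\in Z}\hat d,\qquad D_Z=\bigcup_{h\in V}L(\hat Z+h).$$

The sets $D_Z$ increase with $Z$, and $V\subseteq D_\emptyset$. We write $D_d$ for $D_{\{d\}}$.

Every clique contains either none or at least $Q$ of the variables of $\hat Z$. So if $|T|\le Q$ and $\hat Z\cup T$ is sparse, any two sets between $\hat Z$ and $\hat Z\cup T$ form a modular pair. Lemma 1(b) then gives

$$L(\hat Z\cup T)\subseteq D_Z. \tag{4}$$

Since $Q\ge2$, (4) shows that replacing one element of $\hat d$ by another element of $d$ cannot enlarge $D_Z$. By symmetry, $D_Z$ does not depend on the choice of the sets $\hat d$. In particular,

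$$L(T)\subseteq D_d\quad\text{for every }T\subseteq d\text{ with }|T|=Q+1. \tag{5}$$

**Lemma 3.** $D_Z=D_\emptyset\cup\bigcup_{d\in Z}D_d$.

*Proof.* We use induction on $|Z|$. The cases $|Z|\le1$ are trivial. Let $d,d'\in Z$ be distinct and let $h\in V$. Choose $e\in\hat d-h$ and $e'\in\hat d'-h$, and put $S=\hat Z+h$.

A clique containing $e$ and $e'$ has at least $2Q-2\ge Q$ variables in $S-e-e'$. Thus $(S-e,S-e')$ is modular. By Lemma 1(b) and (4),

$$L(S)=L(S-e)\cup L(S-e')\subseteq D_{Z-d}\cup D_{Z-d'}.\qquad\square$$

Define the *type* of a node $v\notin D_\emptyset$ as $t(v)=\{d:v\in D_d\}$. By Lemma 3, $v\notin D_Z$ if and only if $Z\cap t(v)=\emptyset$.

We need two kinds of region that belong to a single variable. For $h\notin\hat Z$, let

$$U_h^Z=K(\hat Z,\hat Z+h).$$

By Lemma 1(d), these sets are pairwise separated. Their union is $D_Z\setminus M(\hat Z)$.

Next, let

$$U_h=K(S,S+h),$$

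where $h\notin S$, the set $S+h$ is sparse, and $S$ contains at least $Q$ variables of the cell of $h$. Two nested choices of $S$ give the same set, by Lemma 1(c). Any two choices are linked by a sequence of inclusions, so $U_h$ is well defined.

The sets $U_h$ are pairwise separated. To see this for $U_g$ and $U_h$, apply Lemma 1(d) to $(S+g,S+h)$, where $S$ avoids $g,h$ and has $Q$ variables per cell. Also, by monotonicity,

$$U_h\cap M(S)=\emptyset\quad\text{whenever }h\notin S\text{ and }S+h\text{ is sparse}. \tag{6}$$

Taking $S=\hat Z+g$ in (6) shows that the sets

$$R_h^Z=U_h\cup U_h^Z\qquad(h\notin\hat Z)$$

are pairwise disjoint. The only variable in $R_h^Z$ is $h$.

**Lemma 4.** *Adjacent nodes outside $D_\emptyset$ have nested types.*

*Proof.* Otherwise there are adjacent nodes $u,v$ and cells $d,d'$ with $u\in D_d\setminus D_{d'}$ and $v\in D_{d'}\setminus D_d$.

*Step 1.* We find a variable $g$ and a set $J\ni g$ of $Q$ variables in one cell such that:

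- $u\in M(J)$, and
- some optimal cut $X_0$ for $\hat d+g$ satisfies $u\in X_0\subseteq D_d$.

Choose $h$ with $u\in L(\hat d+h)$. If $u\in M(\hat d)$, take $J=\hat d$, any $g\in J$, and $X_0=M(\hat d)\cap L(\hat d+h)$. Otherwise take $g=h$ and $X_0=L(\hat d+h)$, and choose $J$ as follows.

If $h\in d$, then $u\in U_h$. Take $J=\hat d+h-e$ with $e\in\hat d$. Since $u\in L(J+e)$ and $u\notin U_e=K(J,J+e)$, we have $u\in M(J)$.

If $h\notin d$, let $J\ni h$ be *any* $Q$-subset of the cell of $h$, and put $I=J-h$. For each $e\in\hat d$, the pairs $(\hat d+h,\hat d\cup I)$ and $(J+e,\hat d\cup I)$ are modular. By Lemma 1(c),

$$u\in K(\hat d,\hat d+h)=K(\hat d\cup I,\hat d\cup J)=K(I+e,J+e)\subseteq M(J+e).$$

For distinct $e,e'\in\hat d$, the pair $(J+e,J+e')$ is modular. So $u\in M(J)$ by Lemma 1(b).

In the same way we obtain $g'$, $J'$ and a cut $Y_0$ for $v$ and $d'$.

*Step 2.* We find a $Q$-set $T\ni g,g'$ such that $M(T)$ contains $u$ or $v$, and both $\hat d\cup T$ and $\hat d'\cup T$ are sparse.

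Suppose $g$ and $g'$ lie in the same cell $a$. By symmetry we may assume $a\ne d'$, so that $J'$ can be chosen freely. Take $T=J'$ to be a $Q$-subset of $\hat a+g+g'$ containing $g$ and $g'$.

Suppose instead that they lie in different cells $a$ and $a'$. Step 1 allows us to take $J\subseteq\hat a+g$ and $J'\subseteq\hat a'+g'$. Choose a $Q$-set $T\subseteq J\cup J'$ containing $g$ and $g'$. The pair $(J\cup T,J'\cup T)$ has intersection $T$ and is modular. We have $u\in M(J\cup T)$ and $v\in M(J'\cup T)$. Since $u$ and $v$ are adjacent, Lemma 1(a) puts one of them in both cuts, and hence in $M(T)$.

*Step 3.* By symmetry, assume $v\in M(T)$. Put

$$X=X_0\cup L(\hat d\cup T),\qquad Y=\big(Y_0\cup L(\hat d'\cup T)\big)\cap M(T).$$

By Lemma 1(a), $X$ is optimal for $\hat d\cup T$ and $Y$ is optimal for $T$. By (4), $X\subseteq D_d$ and $Y\subseteq D_{d'}$. Thus $u\in X\setminus Y$ and $v\in Y\setminus X$, which contradicts Lemma 1(a). □

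For an edge $uv$ not inside $D_\emptyset$, let $t(uv)$ be the smallest type of an end outside $D_\emptyset$. Lemmas 3 and 4 give

$$uv\text{ is not inside }D_Z\iff Z\cap t(uv)=\emptyset. \tag{7}$$

#### B.2. Every clique occurs as a type

Let $i$ be a variable in cell $a$. A *probe* of $i$ consists of a set $I\subseteq a-i$ of size $Q-1$ and a variable $j\in a\setminus(I+i)$. Fix a probe, and let $Z$ range over the sets of cells not containing $a$.

Let $\Psi_Z$ be the exchange flow from $i$ to $j$ with prefix $\hat Z\cup I$, and write $\Psi=\Psi_\emptyset$. Let $\mu_t(Z)$ be 1 if $Z\cap t=\emptyset$ and 0 otherwise. By Lemma 2(c), the value of $\Psi_Z$ is $\sum_{c\ni i}\lambda_c\mu_c(Z)$.

**Lemma 5.** *$\Psi_Z=\Psi$ on every edge not inside $D_Z$.*

*Proof.* By (4) and Lemma 2(b), the orderings $(\hat Z,I,i,j,\rho)$ and $(I,i,\hat Z,j,\rho)$ give the same flow on such an edge. The latter has the same vector $b^\pi$ as $(I,i,j,\hat Z,\rho)$, because every clique containing $j$ already has $Q$ variables in $I+i$. Repeat with $i$ and $j$ exchanged, and subtract. □

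**Lemma 6.** *Let $c\ni i$ be a clique, and let $B$ be the set of cells outside $c$. For every probe of $i$, some edge of type $c$ with $\Psi\ne0$ has exactly one end in $R_i^B$.*

*Proof.* We first record two facts about signs.

(i) If $u\in U_i^Z$ and $v\notin D_Z$, then $\Psi(u,v)\ge0$. Indeed, by (4) the edge leaves $L(\hat Z\cup I+i)$. It is therefore saturated from $u$ to $v$ when $i$ precedes $j$, and Lemma 5 applies.

(ii) If $u\in U_i$ and $v\notin U_i$, then $\Psi(u,v)\ge0$. We may assume $\Psi(u,v)\ne0$, so that $v\in L(I+i+j)$. Since $U_i=K(I+j,I+j+i)$, the cut $M(I+j)$ contains $v$ but not $u$. The edge is therefore saturated from $v$ to $u$ when $j$ precedes $i$.

The value of $\Psi_Z$ is its net flow out of $R_i^Z$. An edge carrying $\Psi_Z$ has both ends outside $M(\hat Z)$. If it is inside $D_Z$, it is then inside a single $U_h^Z$, and so does not leave $R_i^Z$. By Lemma 5,

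$$\sum_{c'\ni i}\lambda_{c'}\mu_{c'}(Z)=\sum_{(u,v)}\Psi(u,v)\,\chi_{uv}(Z). \tag{8}$$

Here the sum is over ordered edges, and $\chi_{uv}(Z)$ indicates that $u\in R_i^Z$, that $v\notin R_i^Z$, and that $uv$ is not inside $D_Z$.

Consider a term of (8) that is not identically zero. Then $v\notin U_i$, and there are two cases.

*Case $u\in U_i$.* By (ii), $\Psi(u,v)>0$. Whenever $uv$ is not inside $D_Z$, we have $v\notin U_i^Z$, since otherwise (i) would give $\Psi(v,u)\ge0$. By (7), $\chi_{uv}=\mu_{t(uv)}$.

*Case $u\notin U_i$.* Now $\chi_{uv}(Z)$ indicates that $u\in U_i^Z$ and $v\notin D_Z$. This occurs for some $Z$, so $\Psi(u,v)>0$ by (i).

Let $Z^*$ be the complement of $t(v)$. It omits $a$, by (5). By Lemma 5 the edge carries $\Psi_{Z^*}$, so $u\notin M(\hat Z^*)$. Monotonicity then gives $u\in U_i^{Z^*}$. If $Z\subseteq Z^*$ and $u\in L(\hat Z+h)$, it also gives $u\in U_h^{Z^*}$, and so $h=i$.

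Thus $\chi_{uv}(Z)$ simply indicates that $u\in D_Z$ and $v\notin D_Z$. If $u\in D_\emptyset$, then $\chi_{uv}=\mu_{t(uv)}$. Otherwise Lemma 4 gives $t(uv)=t(v)\subsetneq t(u)$, and $\chi_{uv}=\mu_{t(uv)}-\mu_{t(u)}$.

By (5), all types arising in these cases contain $a$. The functions $\mu_t$ with $a\in t$ are distinct multilinear monomials in the indicators of the events $d\notin Z$, $d\ne a$. They are therefore linearly independent.

The coefficient of $\mu_c$ on the left of (8) is $\lambda_c>0$. On the right, only edges of type $c$ contribute positively to it. So such an edge exists, and it satisfies $\chi_{uv}(B)=1$. □

#### B.3. Counting edges and nodes

Fix a clique $c$, with $B$ as in Lemma 6. An edge *serves* $i\in c$ if it has the properties in that lemma for some probe of $i$. Let $E_c$ be the set of edges serving some variable of $c$. Let $W_c$ be the set of their ends that have type $c$. The sets $E_c$ are disjoint for different cliques, as are the sets $W_c$. All nodes of $W_c$ are auxiliary. Write $U=\bigcup_hU_h$.

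**Lemma 7.** *(a) $|E_c|\ge|c|$. (b) No edge of $E_c$ is inside $U$. (c) The set $W_c$ contains a node outside $U$, or at least two nodes.*

*Proof.* (a) Every variable of $c$ is served, and an edge serves at most two variables. Suppose $uv$ serves both $i$ and $h$, with $u\in R_i^B$ and $v\in R_h^B$. By (7) we may assume $u\notin D_B$. Then $u\in U_i$. Since $U_i$ and $U_h$ are separated, $v\in U_h^B$.

By (6), a probe of $h$ whose flow uses this edge must include $i$. So $i$ and $h$ lie in the same cell. Applying Lemma 6 to a probe of $h$ that avoids $i$ gives a second edge serving $h$.

Now take a probe of $i$ with $h\in I$. Then $v\in M(\hat B\cup I)$, so $\Psi(u,v)=\Psi_B(u,v)=0$. Lemma 6 gives a second edge serving $i$.

Let each edge divide one unit equally among the variables it serves. Every variable then receives at least one unit, which proves (a).

(b) An edge inside $U$ is inside a single $U_h$. If it carries the flow of a probe of $i\in c$, then (6) gives $h\in I+i+j\subseteq c$. Both ends then lie in $R_h^B$, so the edge cannot have exactly one end in $R_i^B$.

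(c) Every edge of $E_c$ has an end in $W_c$. If that end lies in some $U_h$, choose $i\in c$ and a probe with $h\notin I+i+j$. By (6) its flow avoids $U_h$, so Lemma 6 gives a second node. □

Finally, exchange the two labels. The cost $X\mapsto F(N\setminus X)$ has the same graph, and it represents the robust energy $S\mapsto f(V\setminus S)$. The preceding argument gives sets $E'_c$, $W'_c$ and $U'$ for it.

We claim that a node $x$ incident with edges of both $\bigcup_cE_c$ and $\bigcup_cE'_c$ lies in $U\cap U'$. By Lemma 2(c), there are $(Q+1)$-sets $T$ and $T'$, each within one cell, with

$$x\in L(T),\qquad x\notin M(V\setminus T').$$

Neither $D_Z$ nor $U$ depends on the sets $\hat d$, so we may choose them to avoid $T'$. Let $Z$ consist of all cells. By (5) and monotonicity, $x\in D_Z\setminus M(\hat Z)$. So $x\in U_h^Z$ for some $h$, and for this $Z$ we have $U_h^Z=U_h$. Thus $x\in U$, and by symmetry $x\in U'$.

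By this claim and Lemma 7(b), no edge belongs to both families. Lemma 7(a) then gives at least $2\sum_c|c|$ edges.

To count nodes, let $W_c$ charge $\frac12$ to each of its nodes in $U$ and $1$ to each of its other nodes. Let $W'_c$ do the same with $U'$. By Lemma 7(c), each of these $2m$ sets charges at least 1 in total. By the claim, no node is charged more than 1. So there are at least $2m$ auxiliary nodes. □

### C. Proof of Theorem 2

Let $S$ be quiet. Then $f$ agrees with an affine function on all sets that differ from $S$ in at most two variables. Put

$$U_h(S)=K(S-h,S+h),\qquad U(S)=\bigcup_hU_h(S).$$

For $g\ne h$, Lemma 1(c,d) shows that $U_g(S)$ and $U_h(S)$ are separated, with union $K(S-g-h,S+g+h)$. So $V\subseteq U(S)$, no path inside $U(S)$ joins two variables, and

$$K(S-g,S+h)\subseteq U(S)\quad\text{for all }g,h\in V. \tag{9}$$

Let $(c_r,q_r)$ be the breakpoint crossed between $S_{r-1}$ and $S_r$, and let

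$$N_r=\bigcup_{g,h\in V}K(S_{r-1}-g,\ S_r+h).$$

By monotonicity and (9),

$$N_p\cap N_r\subseteq U(S_{r-1})\qquad(p<r). \tag{10}$$

Choose $S$ between $S_{r-1}$ and $S_r$ with $|S\cap c_r|=\lfloor q_r\rfloor$. Since $\emptyset$ and $V$ are quiet, both $c_r\cap S$ and $c_r\setminus S$ are non-empty. For any $j\in c_r\cap S$ and $i\in c_r\setminus S$, the exchange flow with prefix $S-j$ has positive value. It is supported inside $K(S-j,S+i)\subseteq N_r$. Hence some tree $H_r$ inside $N_r$ connects all variables of $c_r$.

This tree contains a node outside $U(S_{r-1})$. That node is auxiliary, and by (10) it lies in no earlier tree. So $H=\bigcup_rH_r$ has at least $2m$ auxiliary nodes.

Let $\Phi_r$ be the vector space of flows on $H_1\cup\dots\cup H_r$ that are conserved at auxiliary nodes, ignoring capacities. Flows on $H_r$ realize every vector of net outflows on $c_r$ with sum zero. By (10), a flow on $H_r$ that also belongs to $\Phi_{r-1}$ is supported inside $U(S_{r-1})$, so all its net outflows vanish. Therefore

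$$\dim\Phi_r\ge\dim\Phi_{r-1}+|c_r|-1.$$

Every component of $H$ contains a variable, so the conservation equations are independent. The number of edges of $H$ thus equals $\dim\Phi_{2m}$ plus the number of its auxiliary nodes. This is at least

$$\sum_{r=1}^{2m}(|c_r|-1)+2m=2\sum_{c\in\mathcal C}|c|.\qquad\square$$

### D. Proof of Theorem 3

We use the standard random construction of a lossless expander (see [4]). Put

$$k=\max(2,\lceil Q\rceil),\qquad \ell=\lceil\varepsilon^{-1}\ln 3n\rceil,\qquad p=\lceil e^2k/\varepsilon\rceil.$$

Take $\ell$ disjoint palettes of $p$ colours. Each variable independently receives one uniformly random colour from each palette. Let $\Gamma(T)$ be the set of colours received by the variables of $T$.

Suppose $1\le|T|=s\le k$. Each of the $s\ell$ choices repeats an earlier colour with conditional probability at most $k/p$. The probability of at least $r=\lceil\varepsilon s\ell\rceil$ repeats is at most

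$$\binom{s\ell}{r}\Big(\frac kp\Big)^r\le\Big(\frac{ek}{\varepsilon p}\Big)^r\le e^{-r}\le(3n)^{-s}.$$

Since $\sum_{s\ge1}n^s(3n)^{-s}<1$, some assignment satisfies $|\Gamma(T)|\ge(1-\varepsilon)\ell|T|$ whenever $|T|\le k$. Fix it, and define

$$g(T)=\min\big(|\Gamma(T)|/\ell,\ Q\big).$$

For every $T$ we have $(1-\varepsilon)\min(|T|,Q)\le g(T)\le\min(|T|,Q)$.

If $Q<2$, choose $\varepsilon=1-Q/2$. Then $g(T)=|T|$ for $|T|\le1$, while $|\Gamma(T)|/\ell\ge2(1-\varepsilon)=Q$ for $|T|\ge2$. So $g(T)=\min(|T|,Q)$ exactly. If $Q=1$, the same is true with $\ell=p=1$.

It remains to represent $\sum_c\lambda_cg(S\cap c)$. For each colour $\tau$, make a copy of the union circuit, attached only to the variables that have colour $\tau$. Enforce $x\le y$ by a large weight for every arc $x\to y$. Let $o_{c,\tau}$ be the output for $c$ in this copy. Add a node $z_c$ with cost

$$\lambda_c\Big(Qz_c+\frac{1-z_c}{\ell}\sum_\tau o_{c,\tau}\Big).$$

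These terms are submodular and non-decreasing in the outputs. So there is a minimum at which each $o_{c,\tau}$ indicates whether $\tau\in\Gamma(S\cap c)$. Minimizing over $z_c$ gives $\lambda_cg(S\cap c)$.

The other label is symmetric. The network has at most $2\ell p(\sigma+m)$ edges, which gives both parts of the theorem. □
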